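\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\Var}{{\rm Var}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\dd}{{\rm d}}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cO}{\mathcal O}

\title{Sharp lower bounds for the telegraph process observed at discrete times with measurement error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A telegraph process with rate $\lambda$ and known speed $v$ is observed with step $\Delta$ on $[0,T]$. Each position carries an independent Gaussian error of known variance $\varepsilon^2$. Without errors, high frequency data reveal the number $N(T)$ of switches, and with it the continuous time estimator $N(T)/T$. We determine how much of this survives. Put $h=\varepsilon^2\Delta/v^2$ and $\rho=h\log(1/h)$, and suppose that $h\to0$, $\varepsilon\ge v\Delta$ and $T$ is bounded away from zero. Then $N(T)$ can be recovered with probability tending to one if and only if $T^2\rho\to0$. In that case the smallest probability of error is asymptotic to
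$$\lambda(\rho/2)^{1/3}+\tfrac14\pi^{3/2}\lambda^{5/2}T\rho^{1/2}.$$
At the threshold, the number of undetected pairs of switches is asymptotically Poisson and independent of the data. When $T^2\rho\to\infty$, the optimal quadratic risk for $\lambda$, in a minimax sense on compact intervals, is $(\lambda/T)\{1+(\pi\lambda)^{3/2}\rho^{1/2}(1+o(1))\}$. We construct estimators that attain these bounds. For the geometric telegraph process with $Th^{1/5}\to\infty$, the error probabilities are the same when drift and volatility are unknown.
\\\\
\noindent{\bf key words:} telegraph process, measurement error, exact recovery, Fisher information, second order efficiency.
\end{abstract}

\section{Introduction}
The telegraph process (Goldstein, 1951 and Kac, 1974) is the simplest random motion with bounded speed. It is given by
\begin{equation}\label{model}
X(t)=\int_0^tV(s)\,\dd s,\qquad V(t)=V(0)(-1)^{N(t)},
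\end{equation}
where $N(t)$ is a Poisson process of rate $\lambda$ and $V(0)$ is independent of it and uniform on $\{-v,v\}$. We call the Poisson events \emph{switches}. If the whole path on $[0,T]$ is seen, $N(T)$ is sufficient for $\lambda$ and the Fisher information is $T/\lambda$.

De Gregorio and Iacus (2008) studied the estimation of $\lambda$ from the positions at times $t_i=i\Delta$, $i\le n$, with $T=n\Delta$. They proved that, for fixed $T$ and $\Delta\to0$, their approximate maximum likelihood estimator tends to $N(T)/T$. Iacus and Yoshida (2006) obtained an efficient estimator for $\Delta\to0$ and $T\to\infty$. Both results rest on one fact: an increment has modulus $v\Delta$ exactly when its interval contains no switch. This fact is lost as soon as positions are measured with error, that is, when the data are
\begin{equation}\label{data}
Y_i=X(t_i)+\varepsilon\xi_i,\qquad i=1,\ldots,n,
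\end{equation}
with $\xi_i$ independent standard normal variables, independent of $X$.

Most of the work on noisy telegraph signals concerns a different model, in which the \emph{velocity} is observed in white noise. See Yao (1985), Khasminskii and Zeitouni (1996) and Bernardin {\it et al} (2022) for filtering and smoothing, and Khasminskii and Kutoyants (2018) for the estimation of the rates. The model \eqref{data} is closer to regression with changes in slope. There the number of changes is known to be consistently estimable when they are well separated (Fearnhead {\it et al}, 2019, Zheng {\it et al}, 2019, Do {\it et al}, 2026), and a single change can be located at the rate $n^{-1/3}$ (Raimondo, 1998). Poisson switches have no minimal separation, and the configurations excluded by those results are the ones that determine the error here.

Our aim is to find the exact limits of what any procedure can learn about $N(T)$ and $\lambda$ from \eqref{data}. We take $v$ and $\varepsilon$ as known and set
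\begin{equation}\label{ab}
\begin{gathered}
h=\frac{\varepsilon^2\Delta}{v^2},\qquad L=\log\frac1h,\qquad \rho=hL,\\
a=\lambda\Big(\frac\rho2\Big)^{1/3},\qquad b=\frac{\pi^{3/2}}4\lambda^{5/2}\,T\rho^{1/2}.
\end{gathered}
\end{equation}
The quantities $\varepsilon$, $\Delta$ and $T$ may depend on $n$, subject to
\begin{equation}\label{A}
h\to0,\qquad \varepsilon\ge v\Delta,\qquad \inf_nT>0 .
\end{equation}
This covers a fixed noise level with $\Delta\to0$, and $T$ may grow arbitrarily fast.

Two kinds of switches turn out to be undetectable. One is a last switch just before $T$, which occurs with probability about $a$. The other is a pair of switches so close that they only displace the path slightly. The mean number of such pairs is about $b$. Under \eqref{A} we prove the following.
\begin{itemize}
\item The Fisher information is $T/\lambda-(1+o(1))(a+4b)/\lambda^2$ (Theorem \ref{th:info}).
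\item The smallest probability of miscounting $N(T)$ is asymptotic to $a+b$ if $b\to0$. It tends to $1-\max_ke^{-\beta}\beta^k/k!$ if $b\to\beta\in(0,\infty)$, and to one if $b\to\infty$ (Theorem \ref{th:count}).
\item If $b\to\infty$, the relative excess of the quadratic risk over $\lambda/T$ is $(\pi\lambda)^{3/2}\rho^{1/2}$, in a minimax sense on compact intervals (Theorem \ref{th:rate}).
\end{itemize}
For instance, let $\varepsilon$ be fixed. If $T$ is fixed too, as in De Gregorio and Iacus (2008), the best reconstruction of $N(T)/T$ fails with probability asymptotic to $\lambda\{\varepsilon^2T\log n/(2v^2n)\}^{1/3}$. If $T\to\infty$, reconstruction is possible if and only if $n/(T^3\log T)\to\infty$. We know of no earlier result that gives these constants or this threshold.

Several of our tools are classical. We use CUSUM statistics and their Brownian representation (Cs\"org\H{o} and Horv\'ath, 1997), and truncation of likelihood ratios as in signal detection (Ingster and Suslina, 2003). We also use the independence of pieces of the path once their signs are normalized, on which Iacus and Yoshida (2006) rely as well.

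Section \ref{sec2} constructs an estimator of $N(T)$ and describes its error. Section \ref{sec3} proves the matching lower bounds and treats the estimation of $\lambda$. Section \ref{sec4} deals with the geometric telegraph process.

\section{The noisy scheme of observation and the asymptotics}\label{sec2}
We assume \eqref{A} throughout. After dividing the data by $v$ we may take $v=1$, so that $h=\varepsilon^2\Delta$ and $\Delta\le h^{1/3}$. All estimates are meant for large $n$, and they are uniform for $\lambda$ in compact subsets of $(0,\infty)$. The letters $c$ and $C$ denote positive constants.

Write $N=N(T)$. Let $\tau_1<\cdots<\tau_N$ be the switches, and put $\tau_0=0$ and $\tau_{N+1}=T$. The $j$th \emph{run} is the interval $(\tau_{j-1},\tau_j)$, and $\ell_j$ is its length. The run is \emph{interior} if $2\le j\le N$. The two critical lengths of the problem are
\begin{equation}\label{crit}
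d=\Big(\frac\rho2\Big)^{1/3},\qquad \delta_*(r,r')=\frac12\sqrt{\rho\Big(\frac1r+\frac1{r'}\Big)} .
\end{equation}
The first applies to the last run. The second applies to an interior run whose neighbours have lengths $r$ and $r'$.

\subsection{An estimator of the number of switches}
Call the record \emph{short} if $T\le3h^{-1/5}$, and \emph{long} otherwise. We first consider a short record.

Let $p=\lceil h^{3/10}/\Delta\rceil$, $w=p\Delta$ and $m=\lfloor n/p\rfloor$, so that $p\to\infty$ and $w\sim h^{3/10}$. The \emph{cells} are $I_k=((k-1)w,kw]$, $k\le m$. Let $\bar Y_k$ and $\bar t_k$ be the averages of $Y_i$ and $t_i$ over $t_i\in I_k$. The noise in $\bar Y_k$ has variance $h/w$.

\medskip\noindent{\it Turns.} Put $D_k=(\bar Y_{k+1}-\bar Y_k)/w$ and $s_k={\rm sign}\,D_k$. There is a \emph{turn} at $k\in\{3,\ldots,m-3\}$ if $s_{k-1}\ne s_k$. Let $A_1$ be the number of turns.

\medskip\noindent{\it Displacements.} Delete the first 20 cells, the last 20 cells, and every cell whose index is within 20 of a turn. The maximal strings of consecutive remaining cells are the \emph{windows}. On a window, $s_k$ has a constant value $s$. If the window has $M\ge2$ cells, let $y_1,\ldots,y_M$ be the corresponding values of $s\bar Y_k-\bar t_k$, and put
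\begin{equation}\label{cusum}
U_i=\sqrt{\frac{w\,i(M-i)}{hM}}\Big(\frac1i\sum_{k\le i}y_k-\frac1{M-i}\sum_{k>i}y_k\Big),\qquad 1\le i<M .
\end{equation}
The window gives an \emph{alarm} if $\max_iU_i>z$, where $z=L^{1/2}+L^{1/4}$. Let $A_2$ be the number of alarms.

\medskip\noindent{\it The two ends.} Let $A_0$ be the indicator of $\{\bar t_1-s_2\bar Y_1>2L\sqrt{h/w}\}$. With $\varphi_i=(t_i-T+d)_+$ and $s=s_{m-3}$, put
\begin{equation}\label{end}
U_T=\frac{\sum_i\varphi_i\{(s\bar Y_{m-1}-\bar t_{m-1})-(sY_i-t_i)\}}{\varepsilon(\sum_i\varphi_i^2)^{1/2}} .
\end{equation}
Let $A_T$ be the indicator of $\{U_T>(2L/3)^{1/2}+L^{1/4}\}$.

\medskip
For a short record the estimator is
\begin{equation}\label{Nhat}
\hat N=A_0+A_1+2A_2+A_T .
\end{equation}
A long record is cut at grid points into \emph{stretches} with lengths between $h^{-1/5}$ and $3h^{-1/5}$. We compute $A_1+2A_2$ on each stretch separately, and $\hat N$ is the sum. In neither case does $\hat N$ involve $\lambda$. We write $W=N-\hat N$. The proofs below use only the orders of magnitude of $w$ and of the lengths of the stretches.

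\subsection{The switches that are missed}
In this subsection the record is short. Call the $j$th run \emph{hidden} if
$$3\le j\le N-1,\qquad \ell_{j-1},\ell_{j+1}>wL,\qquad \ell_j\le\delta_*(\ell_{j-1},\ell_{j+1}).$$
Let $H$ be the number of hidden runs, and let $G$ be the indicator of $\{\ell_{N+1}\le d\}$. Note that
\begin{equation}\label{dmax}
\delta_*(r,r')\le\sqrt{h/w}=O(h^{7/20})\qquad\text{for }r,r'>wL .
\end{equation}
Call a run \emph{brief} if its length is at most $10w$. Let $\mathcal C$ be the event that two runs whose indices differ by 1 or 2 both have length at most $wL$.

\begin{lemma}\label{lem:pois}
For a short record, $P(\mathcal C)=o(b)$, and there are more than 82 brief runs with probability $O(h^4)$. Moreover
$$EH=b+o(a+b),\quad EG=a+o(a),\quad EH(H-1)+EHG=o(a+b).$$
\end{lemma}
\textbf{Proof.} The gaps between switches are independent exponential variables, and the law of the switches is invariant under time reversal. Hence $P(\mathcal C)\le CT(wL)^2=o(b)$.

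The expected number of $k$-tuples of disjoint pairs of switches, each pair at distance at most $u$, is at most $(\lambda^2Tu)^k$. Among 82 brief runs there are 40 interior ones with no common endpoint. This has probability $O((Tw)^{40})=O(h^4)$. Hidden runs are never adjacent, so the same bound and \eqref{dmax} give
$$EH(H-1)\le CT^2h/w\le CTh^{1/2}=o(b).$$
Similarly $EHG\le\lambda d\cdot\lambda^2T\sqrt{h/w}=o(a)$. Also $EG=1-e^{-\lambda d}$.

For every $\phi\ge0$, the joint intensity of four consecutive switches gives
\begin{multline}\label{mecke}
E\sum_{j=3}^{N-1}\phi(\ell_{j-1},\ell_j,\ell_{j+1})\\
=\lambda^4\iiint(T-r-\delta-r')_+\,e^{-\lambda(r+\delta+r')}\phi(r,\delta,r')\,\dd r\,\dd\delta\,\dd r' .
\end{multline}
Since $\int_0^\ell\{r(\ell-r)\}^{-1/2}\dd r=\pi$, we have
\begin{equation}\label{bint}
\lambda^4T\iint e^{-\lambda(r+r')}\delta_*(r,r')\,\dd r\,\dd r'
=\frac\pi2\lambda^4T\sqrt\rho\int_0^\infty e^{-\lambda\ell}\sqrt\ell\,\dd\ell=b .
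\end{equation}
From \eqref{dmax}--\eqref{bint} we get $b\ge EH\ge b(1-o(1))-C\sqrt\rho$. Finally $\sqrt\rho=o(a)$.
\hfill$\square$

\medskip
The following bound explains the form of $\delta_*$. Consider three consecutive runs of lengths $r,\delta,r'$, and put $\theta=r'/(r+r')$. Suppose that $|f|$ is at most $2\theta\delta$, $2\delta$ and $2(1-\theta)\delta$ on the three runs respectively, and that $f=0$ elsewhere. Counting grid points, we obtain
\begin{equation}\label{norm}
\frac1{\varepsilon^2}\sum_if(t_i)^2\le\frac{4\delta^2}h\Big(\frac{rr'}{r+r'}+\delta+2\Delta\Big),
\qquad\text{and}\qquad\frac{4\delta^2}h\,\frac{rr'}{r+r'}=L\,\frac{\delta^2}{\delta_*^2}.
\end{equation}

\begin{proposition}\label{prop:up}
For a short record,
$$W=2H+G+R,\qquad ER^2=o(a+b).$$
Moreover $EW^4=O(1)$ and $E(A_0+A_T)^2=O(w)$.
\end{proposition}
\textbf{Proof.} {\it Step 1: the noise.} For any string of $M\ge2$ consecutive cells, let $U_i^0$ be \eqref{cusum} computed from the noise alone. The $U^0_i$ have the joint law of $\mathsf B(r_i)/\sqrt{r_i}$, where $\mathsf B$ is a Brownian motion and $r_i=i/(M-i)\in[1/M,M]$. For $y\ge1$, cover $[1/M,M]$ by $Cy^2\log M$ intervals whose endpoints have ratio $1+y^{-2}$. The Brownian maximal inequality on each of them gives
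$$P(\max_i|U_i^0|>y)\le CLy^2e^{-y^2/2}.$$

Say that a string \emph{fits} $[\tau_j,\tau_k]$ if it lies in this interval and its ends are within $22w$ of $\tau_j$ and $\tau_k$ respectively. Let $\Xi_{j,k}$ be the largest $|U_i^0|$ over all such strings, or zero if there is none. Their number is bounded, so
\begin{equation}\label{tail}
P(\Xi_{j,k}>y\mid X)\le CLy^2e^{-y^2/2},\qquad y\ge1 .
\end{equation}
Let $F=\#\{j:\Xi_{j-1,j}>z-1\}$. Given $X$, this is a sum of $N+1$ independent indicators. Each has mean $o(h^{1/2})$ by \eqref{tail}. Hence $EF^4=o(b)$.

Let $\Omega$ be the event that there are at most 82 brief runs, that the noise in every $\bar Y_k$ is at most $L\sqrt{h/w}$ in modulus, and that $|U_i^0|\le L$ for all strings and all $i$. Since $m=O(h^{-1/2})$, we have $P(\Omega^c)=O(h^4)$.

\medskip\noindent{\it Step 2: the turns.} Without noise, $D_k$ is the average of $V$ against a step density, which is within $2/p$ in $L^1$ of a triangular one. Since $L\sqrt{h/w^3}\to0$, on $\Omega$ we have, uniformly in $k$,
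\begin{equation}\label{g}
D_k=g(kw)+o(1),\qquad g(t)=\int_{-1}^1V(t+wu)(1-|u|)\,\dd u .
\end{equation}
We use only that the error in \eqref{g} is at most $1/10$. This has three consequences on $\Omega$.

(a) A turn at $k$ requires a switch in $I_{k-1}\cup I_k\cup I_{k+1}$.

(b) Call a switch $\tau$ \emph{isolated} if neither adjacent run is brief. Near such a switch, $g(t)V(t)\ge3/4$ for $|t-\tau|\ge w/2$. So $s_k=V(kw)$ there, except possibly at the one point $kw$ nearest to $\tau$. An isolated switch therefore produces exactly one turn.

(c) Off $\mathcal C$, an interior brief run $(\tau,\tau')$ produces either two turns or none. To see this, let its velocity be $-1$. If $s_k=-1$ nearby, the run has mass at least $0.45$ under the triangular density centred at $kw$. This implies $\tau<kw+w/2$, $\tau'>kw-w/2$ and $\tau'-\tau\ge0.45w$. If this happens for two indices, then for any $k$ between them the run covers $(kw-w/2,kw+w/2)$, so that $g(kw)\le-1/2$ and $s_k=-1$. The indices with $s_k=-1$ thus form an interval, which proves the claim. We call the run \emph{silent} if it produces no turn. Hidden runs are silent by \eqref{dmax}.

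\medskip\noindent{\it Step 3: a crude bound.} On $\Omega$, by (a), each end of a window is within $22w$ of some $\tau_j$ that lies outside the window on that side. A window with no switch therefore fits a single run, and it is the only window in that run. Its statistics are pure noise, so such windows give at most $F$ alarms. By (b), no window contains an isolated switch. There are at most 164 other switches, and each accounts for at most three turns and one window. Hence
$$|W|+|R|\le C(1+F)\qquad\text{on }\Omega .$$
In all cases $|W|+|R|\le C(N+m)$, and this bound has $L^8$ norm $O(h^{-1/2})$. By the Cauchy--Schwarz inequality, $EW^4=O(1)$ and
$$ER^2\le C\,P(R\ne0)+o(b).$$
It remains to prove that $P(R\ne0)=o(a+b)$. By Lemma \ref{lem:pois} and Step 1, we may work on $\Omega\cap\mathcal C^c\cap\{F=0\}$. On this event, the only switches that lie in windows are the endpoints of silent runs.

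\medskip\noindent{\it Step 4: silent runs.} Let the $j$th run be silent. Put $(r,\delta,r')=(\ell_{j-1},\ell_j,\ell_{j+1})$ and $x=\delta/\delta_*(r,r')$. Off $\mathcal C$ we have $r,r'>wL$, and each of $\tau_{j-2}$ and $\tau_{j+1}$ is an isolated switch or an end of the record. So the run lies in a window that fits $[\tau_{j-2},\tau_{j+1}]$. In this window, $sX(t)-t$ is constant on the two outer runs and drops by $2\delta$ across the middle one.

Let $\nu$ be the maximum of the statistics \eqref{cusum} of this window computed without noise. We claim that
\begin{equation}\label{nu}
\nu=\sqrt L\,x\,\{1+O(1/L)\}.
\end{equation}
Each $U_i$ is $\sqrt{w/h}$ times the scalar product of $(y_k)$ with a unit vector orthogonal to the constants. Subtract from $sX(t)-t$ the constant that lies $2\theta\delta$ below its upper level. The Cauchy--Schwarz inequality and \eqref{norm} then give the upper bound. For the lower bound, split the window after the last cell that ends before $\tau_{j-1}$. The two parts have lengths $r+O(w)$ and $r'+O(w)$, and their means differ by $2\delta\{1+O(w/r')\}$. This proves \eqref{nu}.

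Call an interior brief run with $r,r'>wL$ \emph{critical} if
\begin{equation}\label{critical}
\Xi_{j-2,j+1}\ge\tfrac12\sqrt L\,|x-1|-2L^{1/4}.
\end{equation}
By \eqref{nu}, a silent run that is not critical has $\max U_i\le z-1$ if $x\le1$, and $\max U_i>z+1$ if $x>1$.

When $|x-1|\ge8L^{-1/4}$, the right side of \eqref{critical} is at least $\sqrt L|x-1|/4\ge2L^{1/4}$. By \eqref{tail}, the probability of \eqref{critical} given $X$ is therefore at most $\psi(x)$, for a function $\psi$ with $\int_0^\infty\psi=O(L^{-1/4})$. By \eqref{mecke} and \eqref{bint}, the expected number of critical runs with $3\le j\le N-1$ is at most $b\int\psi=o(b)$.

An interior run with $j=2$ or $j=N$ is shorter than $L\sqrt{h/w}$ with probability $O(Lh^{7/20})=o(a)$. If it is silent and not that short, then $x\ge L$ by \eqref{dmax}. On $\Omega$ it is then not critical, and it gives an alarm.

Thus, outside an event of probability $o(a+b)$, each isolated switch contributes 1 to $A_1+2A_2$. Each interior brief run contributes 2, unless it is hidden, in which case it contributes 0.

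\medskip\noindent{\it Step 5: the first run.} If the first run is not brief, then $s_2=V(0)$ and $A_0=0$. Suppose that it is brief, and argue as in (b). If $s_2=V(0)$, then $\tau_1>w$, so $A_0=0$, and $\tau_1$ produces one turn. If $s_2=-V(0)$, then $\tau_1$ produces no turn. In this case $t-s_2X(t)\ge2\min(t,\tau_1)$, whose average over $t_i\in I_1$ is at least $\min(\tau_1,w)$. So $A_0=1$ unless $\tau_1\le3L\sqrt{h/w}$, which has probability $o(a)$.

\medskip\noindent{\it Step 6: the last run.} Up to its sign, the noise in \eqref{end} is a centred normal variable independent of $X$, with variance $1+O(d/w)$. Since $Ld/w\to0$, its modulus exceeds $(2L/3)^{1/2}+L^{1/4}$ with probability $o(h^{1/3})$. We discard this event.

If the last run is not brief, then $s=V(T)$ and $U_T$ is pure noise, so $A_T=G=0$. If it is brief and $s=V(T)$, then $\tau_N<(m-2)w$. Again $A_T=G=0$, and $\tau_N$ produces one turn.

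In the remaining case the last run is brief and $s=-V(T)$. Then $\tau_N$ produces no turn, and we must show that $A_T=1-G$. Near $T$, the function $sX(t)-t$ equals a constant minus $2(t-\tau_N)_+$. So the noiseless part of $U_T$ is a nondecreasing function of $\ell_{N+1}$. Recall that $\Delta=o(d)$, $d=o(w)$ and $4d^3/(3h)=2L/3$. For fixed $x>0$, the value of the noiseless part at $\ell_{N+1}=xd$ is therefore
$$(2L/3)^{1/2}\{\chi(x)+o(1)\},\qquad \chi(x)=3\int_0^1u(u+x-1)_+\,\dd u .$$
The function $\chi$ is strictly increasing, with $\chi(1)=1$ and $\chi(3)=4$. Fix $\gamma\in(0,1)$. Given $X$, the probability of being in this case with $A_T\ne1-G$ is $o(1)$ uniformly on $\{|\ell_{N+1}/d-1|>\gamma\}$. It is $O(h^2)$ on $\{\ell_{N+1}\ge3d\}$. Its total probability is thus at most $2\gamma a+o(a)$. Since $\gamma$ is arbitrary, $P(R\ne0)=o(a+b)$.

Finally, $A_0+A_T>0$ requires $\Omega^c$, a brief first or last run, or the event discarded in Step 6. This has probability $O(w)$.
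\hfill$\square$

\subsection{Long records}\label{sec:long}
Consider a deterministic partition $0=u_0<u_1<\cdots$ of $[0,T]$. On its $i$th interval define the \emph{local path} and the \emph{local data} by
$$V(u_{i-1})\{X(t)-X(u_{i-1})\},\qquad V(u_{i-1})\{Y_k-X(u_{i-1})\},$$
for $t,t_k\in(u_{i-1},u_i]$. The noise is symmetric and the Poisson process has independent increments. Hence these pairs are independent over $i$ and independent of $V(0)$. Each is a telegraph path with initial velocity $+1$, observed in Gaussian noise.

Let $O_i$ consist of the local data and the final position and velocity of the local path. Then
\begin{equation}\label{genie}
\cY:=\sigma(Y_1,\ldots,Y_n)\subset\cO:=\sigma(V(0),O_1,O_2,\ldots).
\end{equation}
Given $\cO$, the local paths are independent, and the law of the $i$th one depends only on $O_i$.

Now take the stretches of a long record as the partition. Let $T_i$, $N_i$, $H_i$ and $b_i$ be the values of $T$, $N$, $H$ and $b$ for the $i$th stretch, and let $W_i$ be the counting error on it. The statistic $A_1+2A_2$ is invariant under translation and change of sign of the data. So $W_i$ is a function of the local path and data, and $W=\sum W_i$ is a sum of independent terms. Since $b_i\ge ch^{3/10}\sqrt L$, we have $a+w=o(b_i)$. Proposition \ref{prop:up} gives, uniformly in $i$,
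\begin{equation}\label{long}
W_i=2H_i+R_i,\qquad ER_i^2=o(b_i),\qquad EW_i^4=O(1).
\end{equation}
Also $\sum b_i=b$ and $\max b_i=O(h^{3/10}\sqrt L)$.

\section{Lower bounds for the standard telegraph process}\label{sec3}
\subsection{The missed switches cannot be predicted}
We show that the data give essentially no indication of when $H$ or $G$ is positive. The method is to erase the switches in question while moving the path as little as possible.

\begin{lemma}\label{lem:erase}
Let a random path $X$ with law $\Pi$ be observed as in \eqref{data}, together with a function $\omega(X)$. Let $\mathcal E$ be a set of paths. Let $\Phi$ be a measurable map from $\mathcal E$ to paths such that, for all $x\in\mathcal E$ and all measurable sets $\mathcal A$,
$$\omega(\Phi x)=\omega(x),\qquad \frac1{\varepsilon^2}\sum_i\{x(t_i)-\Phi x(t_i)\}^2\le D^2,\qquad \Pi(\Phi^{-1}\mathcal A)\le\eta\,\Pi(\mathcal A).$$
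Then $q=P(X\in\mathcal E\mid Y,\omega(X))$ satisfies, for every $y>0$,
$$Eq^2\le\Pi(\mathcal E)\big(\eta\,e^{D^2/2+yD}+e^{-y^2/2}\big).$$
\end{lemma}
\textbf{Proof.} Write $E_x$ for the expectation given $X=x$. Under $x$, the log-likelihood ratio of $x$ against $\Phi x$ is normal with mean $D_x^2/2$ and variance $D_x^2$, for some $D_x\le D$. It exceeds $D^2/2+yD$ with probability at most $e^{-y^2/2}$. Since $0\le q\le1$ and $\Phi$ preserves $\omega$,
$$E_xq\le e^{D^2/2+yD}E_{\Phi x}q+e^{-y^2/2}.$$
Integrate over $\mathcal E$. The left side becomes $E(q1_{\mathcal E})=Eq^2$. On the right side, $\int_{\mathcal E}E_{\Phi x}q\,\Pi(\dd x)\le\eta Eq=\eta\Pi(\mathcal E)$.
\hfill$\square$

\begin{proposition}\label{prop:low}
For a short record, with $\mathcal G=\sigma(\cY,V(0),X(T),V(T))$,
$$E\{E(G\mid\cY)^2\}=o(a),\qquad E\{E(H\mid\mathcal G)^2\}=o(a+b).$$
\end{proposition}
\textbf{Proof.} Fix $\kappa\in(0,1)$. We apply Lemma \ref{lem:erase} with $y=L^{1/4}$.

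For the first claim, let $\omega$ be constant, let $\mathcal E=\{\ell_{N+1}\le\kappa d\}$, and let $\Phi$ erase the last switch. We can take $\eta=\lambda d$ and
$$D^2=\frac4{3h}(\kappa d+\Delta)^3=\frac23\kappa^3L(1+o(1)).$$
Then $\eta e^{D^2/2+yD}\le\lambda d\,h^{-\kappa/3}\to0$, so $E\{P(\mathcal E\mid\cY)^2\}=o(a)$. Since $E(G-1_{\mathcal E})^2\le(1-\kappa)a$, the claim follows by letting $\kappa\to1$.

For the second claim, fix also $B>1$. Cut $[0,T]$ into $\lfloor T/B\rfloor$ blocks of length $B$ and a remainder. Define $O_i$ and $\cO$ for this partition, so that $\mathcal G\subset\cO$. Let $H'_i$ count the quadruples of consecutive switches in the $i$th block whose gaps $r,\delta,r'$ satisfy
\begin{equation}\label{quad}
r,r'\ge1/B,\qquad\delta\le\kappa\,\delta_*(r,r').
\end{equation}
Then $H_i'\le B^2$, and $H''=H-\sum H_i'$ is nonnegative. Apply \eqref{mecke} to each block and use \eqref{bint}. This gives $E\sum H_i'\ge(1-\gamma)b-o(a+b)$, where $\gamma=\gamma(B,\kappa)\to0$ as $B\to\infty$ and $\kappa\to1$. By Lemma \ref{lem:pois},
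\begin{equation}\label{rest}
E(H'')^2\le EH''+EH(H-1)\le\gamma b+o(a+b).
\end{equation}

We now apply Lemma \ref{lem:erase} to the local path of one block. Let $\mathcal E=\{H_i'\ge1\}$, and let $\omega$ be the final position and velocity. Take the first quadruple that satisfies \eqref{quad}, say
$$\tau,\quad\tau+r,\quad\tau+r+\delta,\quad\tau+r+\delta+r' .$$
With $\theta=r'/(r+r')$, let $\Phi$ replace these four switches by the two switches
$$\tau+\theta\delta,\qquad\tau+\theta\delta+r+r' .$$
The time spent at each velocity is unchanged. So the path is unchanged outside the quadruple, and $\omega$ is preserved. The difference of the two paths satisfies the hypothesis of \eqref{norm}, so we can take $D^2=\kappa^2L(1+o(1))$.

To find $\eta$, recall that configurations of $k$ switches in the block have density $\lambda^ke^{-\lambda B}$. The map $(\tau,r,\delta,r')\mapsto(\tau+\theta\delta,\,r+r',\,r,\,\delta)$ is injective, and its Jacobian has modulus one. Given the new configuration, the old one is determined by one of the new runs, a number $r$ smaller than the length of that run, and a number $\delta\le\sqrt{B\rho}$. The lengths of the runs add up to $B$. So we can take $\eta=\lambda^2B\sqrt{B\rho}$.

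Now $\eta e^{D^2/2+yD}\le C\sqrt\rho\,h^{-\kappa/2}\to0$ and $\Pi(\mathcal E)\le\eta$. Hence $q_i=E(H_i'\mid O_i)$ satisfies $Eq_i^2=o(\sqrt\rho)$, uniformly in $i$. The $q_i$ are independent, and $b\to0$ for a short record. Therefore
$$E\Big\{E\Big(\sum H_i'\,\Big|\,\cO\Big)^2\Big\}\le\Big(\sum Eq_i\Big)^2+\sum Eq_i^2\le b^2+o(T\sqrt\rho)=o(b).$$
By Jensen's inequality the same bound holds with $\mathcal G$ in place of $\cO$. Combine it with \eqref{rest} and let $\gamma\to0$.
\hfill$\square$

\medskip
For the stretches of a long record, Lemma \ref{lem:pois}, \eqref{long} and Proposition \ref{prop:low} give, uniformly in $i$,
\begin{equation}\label{local}
\begin{gathered}
P(W_i=2)\sim b_i,\qquad P(W_i\notin\{0,2\})=o(b_i),\\
EW_i^2\sim4b_i,\qquad E\{E(|W_i|\mid O_i)^2\}=o(b_i).
\end{gathered}
\end{equation}

\subsection{The information lost and the probability of error}
\begin{theorem}\label{th:info}
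Under \eqref{A},
$$E\,\Var(N\mid\cY)\sim\Var(N-\hat N)\sim a+4b .$$
The Fisher information about $\lambda$ in $Y_1,\ldots,Y_n$ is
\begin{equation}\label{fisher}
\mathcal I_n(\lambda)=\frac T\lambda-\frac{a+4b}{\lambda^2}(1+o(1)).
\end{equation}
\end{theorem}
\textbf{Proof.} We have $E\,\Var(N\mid\cY)=E\,\Var(W\mid\cY)\le\Var W$. For a short record, Lemma \ref{lem:pois} and Proposition \ref{prop:up} give $EW^2\sim a+4b$. Proposition \ref{prop:low} gives $E\{E(W\mid\cY)^2\}=o(a+b)$, and the first claim follows. For a long record $a=o(b)$, and by \eqref{genie}
$$\sum_iE\,\Var(W_i\mid O_i)=E\,\Var(W\mid\cO)\le E\,\Var(W\mid\cY)\le\Var W\le\sum_iEW_i^2 .$$
Both ends are asymptotic to $4b$ by \eqref{local}.

The score of the whole path is $N/\lambda-T$, and the score of the data is its conditional expectation given $\cY$. Hence $\lambda^2\mathcal I_n(\lambda)=\Var\,E(N\mid\cY)=\lambda T-E\,\Var(N\mid\cY)$.
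\hfill$\square$

\medskip
For bounded $T$, formula \eqref{fisher} reads $\mathcal I_n(\lambda)=(T-d)/\lambda+o(d)$. The noise then costs as much as discarding the last $d$ units of time from a perfect record.

Let $P_n^*=\inf P(\tilde N\ne N)$, where the infimum is over all functions $\tilde N$ of the data. These functions are allowed to depend on $\lambda$.

\begin{theorem}\label{th:count}
Assume \eqref{A}.
\begin{enumerate}
\item[(i)] If $b\to0$, then $P_n^*\sim P(\hat N\ne N)\sim a+b$.
\item[(ii)] If $b\to\beta\in(0,\infty)$, the expected total variation distance between the conditional law of $(N-\hat N)/2$ given $\cY$ and the Poisson law of mean $\beta$ tends to zero. Consequently $P_n^*\to1-\max_ke^{-\beta}\beta^k/k!$, and $\hat N+2\lfloor\beta\rfloor$ attains this limit.
\item[(iii)] If $b\to\infty$, then $P_n^*\to1$.
\end{enumerate}
In particular, $P^*_n\to0$ if and only if $T^2\rho\to0$.
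\end{theorem}
\textbf{Proof.} (i) Put $q=P(W\ne0\mid\cY)$. Given the data, an estimator either equals $\hat N$ and errs with probability $q$, or differs from it and errs with probability at least $1-q$. Hence
$$Eq-Eq^2\le P_n^*\le Eq=P(W\ne0).$$
For a short record, $P(W\ne0)\sim a+b$ by Lemma \ref{lem:pois} and Proposition \ref{prop:up}. Since $q\le E(H+G+|R|\mid\cY)$, Proposition \ref{prop:low} gives $Eq^2=o(a+b)$. For a long record, \eqref{local} and independence give $P(W\ne0)=b+o(b)+O(b^2)$ and
$$Eq^2\le\Big(\sum E|W_i|\Big)^2+\sum E\{E(|W_i|\mid O_i)^2\}=O(b^2)+o(b).$$

(ii) The record is long. Put $p_i=P(W_i=2\mid O_i)$. By \eqref{local}, $W/2=\sum1_{\{W_i=2\}}$ with probability tending to one. Moreover $\sum Ep_i\to\beta$ and $\sum Ep_i^2\to0$. The $p_i$ are independent, so $\sum p_i\to\beta$ in $L^2$.

By the inequality of Le Cam (1960), a sum of independent indicators with means $p_i$ is within total variation distance $\sum p_i^2$ of the Poisson law of mean $\sum p_i$. This proves the convergence conditionally on $\cO$. It passes to $\cY\subset\cO$ by convexity of the distance. Finally, $1-P_n^*=E\max_kP(W=k\mid\cY)$.

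(iii) Fix $\beta$, and select an initial set of stretches for which $\sum b_i\to\beta$. Given $\cO$, the sum of the $W_i$ over this set is independent of the other terms. Adding an independent variable cannot increase the largest atom of a law. The argument of (ii) thus gives
$$\limsup(1-P_n^*)\le\max_ke^{-\beta}\beta^k/k!\,,$$
and we let $\beta\to\infty$. The last assertion follows by passing to subsequences.
\hfill$\square$

\subsection{A second order efficient estimator of the rate}
Above the threshold $N$ cannot be recovered, but $\hat N$ still leads to an optimal estimator of $\lambda$. Let $\Lambda\subset(0,\infty)$ be a compact interval of positive length, and put $f_n(\lambda)=E_\lambda\hat N/T$. By Theorem \ref{th:info} and the Cauchy--Schwarz inequality,
\begin{equation}\label{fprime}
f_n'(\lambda)=\frac{\Cov(\hat N,N)}{\lambda T}=1-\frac{\Cov(W,N)}{\lambda T}\to1
\end{equation}
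uniformly on $\Lambda$. So for large $n$ we can define the moment estimator
$$\hat\lambda_n=\arg\min_{\lambda\in\Lambda}|\hat N/T-f_n(\lambda)| .$$
For any estimator $\tilde\lambda$, set
$$\mathcal R_n(\tilde\lambda)=\sup_{\lambda\in\Lambda}\Big[\frac1{\sqrt\rho}\Big\{\frac T\lambda E_\lambda(\tilde\lambda-\lambda)^2-1\Big\}-(\pi\lambda)^{3/2}\Big].$$

\begin{theorem}\label{th:rate}
Assume \eqref{A} and $T^2\rho\to\infty$. Then $\liminf\mathcal R_n(\tilde\lambda_n)\ge0$ for every sequence of estimators $\tilde\lambda_n$, and $\mathcal R_n(\hat\lambda_n)\to0$.
\end{theorem}
\textbf{Proof.} Here $a=o(b)$ and $4b/(\lambda T)=(\pi\lambda)^{3/2}\sqrt\rho$.

For the lower bound we use a weighted form of the van Trees argument (Gill and Levit, 1995). Let $\pi_0$ be a smooth density that vanishes at the ends of $\Lambda$ and has $\int(\pi_0')^2/\pi_0<\infty$. Let $p_\lambda$ be the density of the data. Integration by parts gives $\iint(\tilde\lambda-\lambda)\,\partial_\lambda(\pi_0p_\lambda)=1$. By the Cauchy--Schwarz inequality,
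$$\int\frac{E_\lambda(\tilde\lambda-\lambda)^2}\lambda\,\pi_0\,\dd\lambda\ \ge\ \Big(\int\lambda\,\mathcal I_n(\lambda)\,\pi_0\,\dd\lambda+\int\lambda\frac{(\pi_0')^2}{\pi_0}\,\dd\lambda\Big)^{-1}.$$
The last integral is a constant, so it is $o(T\sqrt\rho)$. By \eqref{fisher}, the right side equals
$$\frac1T\Big\{1+\sqrt\rho\int(\pi\lambda)^{3/2}\pi_0\,\dd\lambda+o(\sqrt\rho)\Big\}.$$
This proves the first claim.

For the upper bound, note that the record is long and $f_n(\lambda)=\lambda-\sum E_\lambda W_i/T$. Therefore
$$f_n''(\lambda)=-\frac1{\lambda^2T}\sum_iE_\lambda\big[W_i\{(N_i-\lambda T_i)^2-N_i\}\big].$$
Since $W_i$ is an integer, $E|W_i|^{10/9}\le EW_i^2\le Cb_i$. H\"older's inequality with exponents $10/9$ and $10$ bounds the $i$th term by $Cb_i^{9/10}T_i$. Hence
$$\sup_\Lambda|f_n''|\le C(h^{3/10}\sqrt L)^{9/10}=o(\rho^{1/4}).$$

Put $\zeta=\hat N/T-f_n(\lambda)$. By \eqref{long} and independence, $E\zeta^4\le CT^{-2}$. We have $|f_n(\hat\lambda_n)-f_n(\lambda)|\le|\zeta|$, so the mean value theorem and \eqref{fprime} give
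$$E(\hat\lambda_n-\lambda)^2\le\frac{E\zeta^2}{f_n'(\lambda)^2}+C\sup_\Lambda|f_n''|\,E|\zeta|^3
=\frac{\lambda^2\,\Var\hat N}{\Cov(\hat N,N)^2}+o(\rho^{1/4}T^{-3/2}).$$
The remainder is $o(\sqrt\rho/T)$ because $T^2\rho\to\infty$. For the main term,
$$\frac{\Cov(\hat N,N)^2}{\Var\hat N}=\Var N-\min_{u\in\mathbb R}\Var(N-u\hat N)\ge\lambda T-\Var W .$$
Since $\Var W\sim4b$, we obtain $\limsup\mathcal R_n(\hat\lambda_n)\le0$.
\hfill$\square$

\section{Estimation for the geometric telegraph process}\label{sec4}
Let $S(t)=s_0\exp\{\alpha t+\sigma X(t)\}$, with $\alpha=\mu-\sigma^2/2$, be the price model of Di Crescenzo and Pellerey (2002). Suppose that we observe the noisy log-prices
$$Z_i=\log\{S(t_i)/s_0\}+\varepsilon\xi_i .$$
If $\alpha$ and $\sigma v$ are known, this is the model \eqref{data} with speed $\sigma v$. In this section $h$, $a$, $b$ and \eqref{A} refer to that speed. All the lower bounds of Section \ref{sec3} then hold, and they remain valid when $\alpha$ and $\sigma v$ are unknown. We show that, on long records, ignorance of these parameters does not increase the probability of error.

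Put $h_0=\varepsilon^2\Delta$ and $L_0=\log(1/h_0)$, which are known. We use $h_0$ in place of $h$ to define the cells and the stretches, both for $\hat N$ and for the new estimator. This does not change their orders of magnitude.

We first estimate the two slopes $c_\pm=\alpha\pm\sigma v$. At the start of the record take $k_0=\lfloor h_0^{-1/10}\rfloor$ consecutive blocks, each with $2\lceil1/\Delta\rceil$ observations. Let $D'_k$ be the mean of $Z$ on the second half of block $k$ minus its mean on the first half, divided by half the length of the block. Let $\hat c_+$ be the average of those $D'_k$ that are within $2L_0\sqrt{h_0}$ of $\max D'_k$. Define $\hat c_-$ in the same way from the minimum.

Now define $\check N$ like $\hat N$ for a long record, with three changes. The signs $s_k$ are those of $(\bar Z_{k+1}-\bar Z_k)/w-(\hat c_++\hat c_-)/2$. In \eqref{cusum} we use the values $s(\bar Z_k-\hat c_s\bar t_k)$, and $h_0$ in place of $h$. The threshold is $L_0^{1/2}+L_0^{1/4}$. The estimator $\check N$ involves none of $\lambda$, $\mu$, $\sigma$ and $v$.

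\begin{theorem}\label{th:geo}
Let $\lambda$, $\mu$, $\sigma$ and $v$ be fixed. Assume \eqref{A}, $Th^{1/5}\to\infty$ and $b=O(1)$. Then $P(\check N\ne\hat N)=o(b)$. Hence parts (i) and (ii) of Theorem \ref{th:count} hold with $\check N$ in place of $\hat N$.
\end{theorem}
\textbf{Proof.} Each $D_k'$ is the sum of two terms. One is an average of $\alpha+\sigma V$ over the block, with nearly triangular weights. The other is a normal error of variance at most $2h_0$. These errors are independent of each other and of $X$.

Call a block \emph{pure} if it has no switch. Call it \emph{doubtful} if one of its switches is within $h^{1/5}$ of one of its ends or of another of its switches. The following statements hold with probability $1-O(h)$.
\begin{itemize}
\item All the normal errors are at most $L_0\sqrt{h_0}$ in modulus.
\item There are at least $ck_0$ pure blocks with each velocity. Indeed, given the path up to the end of block $k-2$, block $k$ is pure with a prescribed velocity with probability bounded below.
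\item The mean of the errors over the pure blocks of either velocity is $O(L\sqrt{h/k_0})$.
\item There are fewer than ten doubtful blocks. Indeed, blocks are doubtful independently, each with probability $O(h^{1/5})$, and $(k_0h^{1/5})^{10}=O(h)$.
\end{itemize}
On this event $|\max D_k'-c_+|\le L_0\sqrt{h_0}$, so all pure blocks with positive velocity enter $\hat c_+$. A block that is neither pure nor doubtful gives weight at least $ch^{2/5}$ to each velocity, so it does not enter. Neither does a pure block with negative velocity. Every term that enters is within $3L_0\sqrt{h_0}$ of $c_+$. The same reasoning applies to $\hat c_-$, and therefore
$$|\hat c_\pm-c_\pm|\le CL\,h^{1/2+1/20}.$$

Since $T=O(h^{-1/2})$, with probability $1-O(h)$ no run is longer than $L^2$. Using $\hat c_\pm$ in place of $c_\pm$ changes the normalized slopes $D_k$ by $o(1)$. On any string of length at most $3L^2$, it changes the statistics \eqref{cusum} by $O(L^4h^{1/20})=o(1)$. The threshold also changes by $o(1)$.

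On the $i$th stretch, consider the event that $\Omega\cap\mathcal C^c\cap\{F=0\}$ holds, that no run is critical, and that none of the first two and last two runs is brief. This event is defined by the path and the noise alone, and its complement has probability $o(b_i)$. On it, Steps 2--4 of the proof of Proposition \ref{prop:up} show that the counting error is $2H_i$. Those steps allow an error of $1/10$ in \eqref{g} and a margin of 1 around $z$, and every window meets at most three runs. They therefore apply to $\check N$ as well. Thus $N-\check N=2\sum H_i=N-\hat N$ outside an event of probability $o(b)$.
\hfill$\square$

\section{Conclusions}
Under condition \eqref{A}, Gaussian measurement error limits the reconstruction of the continuous time estimator $N(T)/T$ in two ways. When $T$ is small compared with $\rho^{-1/6}$, the main loss is a switch just before the end of the record. Beyond that horizon it is a close pair of switches, and at $T\asymp\rho^{-1/2}$ such pairs make exact reconstruction impossible. The same two effects give the leading term of the loss of Fisher information.

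Our results are asymptotic. Several remainders in the proofs decrease only like powers of $1/L$, so we make no claim about the accuracy of the constants in small samples. We have not treated non-Gaussian errors, errors smaller than $v\Delta$, or attainment of the bounds on short records when the slopes are unknown.

\end{document}
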